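# SHARP ERROR BOUNDS AND A NEARLY OPTIMAL ADAPTIVE FINITE ELEMENT METHOD FOR DENSITY ESTIMATION WITH A PRODUCT GAUSSIAN PROCESS PRIOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discretization error of the maximum a posteriori density estimator with a Gaussian process prior on $[0,1]^d$ is studied. A nonlinear Céa lemma is proved for every continuous covariance kernel. For the product prior of mixed smoothness one and a fixed regularization parameter $\lambda$, the exact worst-case order of multilinear elements on full and sparse grids is determined in every $L_p$-norm. For the same prior, an adaptive method with $N$ basis functions is shown to give the density with $L_1$-error $O(\lambda^{-1}N^{-2}(\log N)^{3(d-1)})$, uniformly in the data and in $\lambda$. If $\lambda N^2\ge1$, this is optimal up to the logarithm among all methods with $N$ continuously chosen parameters. For fixed $d$ and $\lambda$, a fully discrete version reaches uniform accuracy $\epsilon$ from $n$ data points in $O(n+\epsilon^{-1/2})$ operations, up to powers of $\log(1/\epsilon)$.

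**Key words.** density estimation, finite elements, Céa lemma, sparse grids, adaptivity

**AMS subject classifications.** Primary, 65C60; Secondary, 65K10, 65D40

## 1. Introduction.

> Far better an approximate answer to the right question, which is often vague, than an exact answer to the wrong question, which can always be made precise.
> *John W. Tukey, "The Future of Data Analysis"* [1].

An approximate answer is most useful when its error and its cost are known. In density estimation one may ask for the most probable density, given the data and a Gaussian process prior for the log density. The answer is the maximum a posteriori (MAP) estimator $f=e^u/\int e^u$, where $u$ minimizes a penalized likelihood over an infinite-dimensional space. How many unknowns does it take to compute it?

Griebel and Hegland [2] approximate $u$ by multilinear elements on a full grid of width $h$. For a product prior they obtain the orders $h^{1/2-\epsilon}$ in the energy norm and $h^{3/2-\epsilon}$ in $L_2$ [2, Theorem 4, (29), (30)]. For lack of a nonlinear Céa lemma, their discretization bounds are derived for the linearized problem. The constants deteriorate as the regularization parameter $\lambda$ decreases, and the $h^{-d}$ unknowns confine the method to small $d$.

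Error bounds for the Ritz method based on convexity appear in [3, 4], and we regard quasi-optimality in the energy norm, with a constant depending on the kernel, as known. Wong and Hegland [5] compute the estimator with the sparse grid combination technique but, as noted in [6], do not analyze the approximation error. The methods of [6, 7] reach higher dimensions with a different, linear estimator. The theory in [8, 9] concerns the statistical error under assumptions on the sampling density. For supervised learning, [10] shows that about $1/\lambda$ uniformly sampled kernel functions, or fewer well-chosen ones, preserve the statistical rate with high probability.

Here we bound the numerical error of the nonlinear problem for every data set. For the prior of [2] and fixed $\lambda$, Table 1 lists the resulting orders. The second and third rows are exact, and no trial space chosen independently of the data improves on the third.

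TABLE 1. *Worst-case error in $u$ with $N$ unknowns, where $\ell=(\log N)^{d-1}$.*

| | energy norm | $L_2$ | $L_\infty$ |
|---|---|---|---|
| full grid, linearized [2] | $N^{-1/(2d)+\epsilon}$ | $N^{-3/(2d)+\epsilon}$ | – |
| full grid, Theorem 2 | $N^{-1/(2d)}$ | $N^{-3/(2d)}$ | $N^{-1/d}$ |
| sparse grid, Theorem 2 | $N^{-1/2}\ell$ | $N^{-3/2}\ell^2$ | $N^{-1}\ell^2$ |
| adaptive, Theorem 3 | $N^{-1}\ell^{3/2}$ | $N^{-2}\ell^3$ | $N^{-2}\ell^3$ |

Our main result is the last row, together with the bound $C\lambda^{-1}N^{-2}\ell^3$ for the $L_1$-error of the density. Here $C$ depends on neither the data nor $\lambda$. For $\lambda N^2\ge1$ we prove a lower bound which matches this except for the factor $\ell^3$.

We proceed as follows. Section 2 fixes the setting. In section 3 we bound errors by residuals, and in section 4 we prove the nonlinear Céa lemma. Section 5 treats fixed grids, the adaptive method, lower bounds, and a fully discrete algorithm. In section 6 we compare the rates with the experiments of [2].

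## 2. The MAP framework and the product prior.

Let $T=[0,1]^d$ and let $H$ be a reproducing kernel Hilbert space on $T$ with continuous kernel $k$. Put $k_t=k(\cdot,t)$ and $C_H^2=\max_t k(t,t)$, so that $\|v\|_\infty\le C_H\|v\|_H$. We identify densities with measures, write $\langle\nu,v\rangle=\int v\,d\nu$, and use $\|\cdot\|_1$ also for the total variation norm. For a finite signed measure $\nu$, the function $K\nu=\int k_t\,d\nu(t)$ satisfies

$$(K\nu,v)_H=\langle\nu,v\rangle\quad(v\in H),\qquad \|K\nu\|_H\le C_H\|\nu\|_1. \tag{1}$$

The data enter through $\mu=\frac1n\sum_i\delta_{t_i}$. We admit any probability measure $\mu$, which includes the "exact data" of [2]. With $\gamma(v)=\log\int_Te^v\,dt$ and $f_v=e^{v-\gamma(v)}$, the MAP functional is

$$j(v)=\tfrac12\|v\|_H^2+\gamma(v)-\langle\mu,v\rangle. \tag{2}$$

It is continuous and strongly convex. Hence it has a unique minimizer $u$ in $H$ and a unique minimizer $u_V$ in each closed subspace $V$. Write $f=f_u$ and $f_V=f_{u_V}$. Let $P$ be the $H$-orthogonal projection onto $V$ and let $Q=I-P$. The minimizers are characterized by

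$$u=K(\mu-f),\qquad u_V=PK(\mu-f_V); \tag{3}$$

see [2, Propositions 3 and 4]. In particular,

$$\|u\|_\infty,\ \|Pu\|_\infty,\ \|u_V\|_\infty\le2C_H^2,\qquad e^{-4C_H^2}\le f\le e^{4C_H^2}. \tag{4}$$

Sections 3 and 4 hold in this generality. From section 5 on we use the *product prior* of [2, section 6]. Fix $\beta\ge0$ and give $H_0^1(0,1)$ the inner product $a(v,w)=\int(v'w'+\beta^2vw)$. Its kernel $\kappa$ is the Green's function of $-\partial^2+\beta^2$, and $0\le\kappa\le1/4$. The space $H$ is the $d$-fold tensor product, scaled so that

$$\|v\|_H^2=\lambda\sum_{e\subset\{1,\dots,d\}}\beta^{2(d-|e|)}\Big\|\prod_{i\in e}\partial_i\,v\Big\|_2^2,\qquad k(x,t)=\frac1\lambda\prod_{i=1}^d\kappa(x_i,t_i). \tag{5}$$

Here $\lambda>0$ is the quantity $\alpha/n$ of [2], and $C_H^2\le1/\lambda$.

The constants in $\lesssim$ and $\asymp$ depend only on $d$, $\beta$, and the exponent $p$ if one occurs. Those in $\lesssim_\lambda$ and $\asymp_\lambda$ may also depend on $\lambda$. For given $\lambda$, no constant depends on $\mu$ or $n$.

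## 3. Stability of the minimum.

Let $D(g,g')=\int\log(dg/dg')\,dg$ be the Kullback–Leibler divergence. For continuous $v$ and $w$, the definitions give

$$D(f_v,f_w)=\gamma(w)-\gamma(v)-\langle f_v,w-v\rangle. \tag{6}$$

This equals $\log\mathbb E\,e^{X-\mathbb EX}$ for $X=w-v$ under $f_v$. Pinsker's inequality and Hoeffding's lemma therefore yield

$$\tfrac12\|f_v-f_w\|_1^2\le D(f_v,f_w)\le\min\{\tfrac12\|v-w\|_\infty^2,\ 2\|v-w\|_\infty\}. \tag{7}$$

Adding (6) to the same identity with $v$ and $w$ exchanged, we get

$$\langle f_v-f_w,v-w\rangle=D(f_v,f_w)+D(f_w,f_v)\ge\|f_v-f_w\|_1^2. \tag{8}$$

Since $f_w$ is the normalization of $f_ve^{w-v}$, we also have

$$\|f_v-f_w\|_1\le2\|f_v(e^{w-v}-1)\|_1\le2e^{\|v-w\|_\infty}\|f_v\|_\infty\|v-w\|_1. \tag{9}$$

Relations (6)–(8) remain true when Lebesgue measure is replaced by any probability measure $\sigma$ on $T$. We then write $f_v^\sigma=e^v\sigma/\langle\sigma,e^v\rangle$. This will let us treat quadrature.

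**PROPOSITION 1.** *Let $v_1,v_2\in H$ have the residuals $z_i=K(\mu-f^\sigma_{v_i})-v_i$, and put $\rho=\|z_1-z_2\|_\infty$. Then*

$$\|f^\sigma_{v_1}-f^\sigma_{v_2}\|_1\le\rho,\qquad\|(v_1+z_1)-(v_2+z_2)\|_H\le\rho/2,\qquad\|v_1-v_2\|_\infty\le(1+C_H/2)\rho.$$

*Proof.* Let $\nu=f^\sigma_{v_2}-f^\sigma_{v_1}$. Then $K\nu=(v_1-v_2)+(z_1-z_2)$. By (1) and (8),

$$0\le\|K\nu\|_H^2=\langle\nu,v_1-v_2\rangle+\langle\nu,z_1-z_2\rangle\le-\|\nu\|_1^2+\rho\|\nu\|_1\le\rho^2/4.$$

This gives the first two bounds, and the second implies the third. ∎

## 4. A nonlinear Céa lemma.

We now compare the nonlinear Galerkin solution $u_V$ with the linear projection $Pu$. Let $q(\cdot,t)=Qk_t$ be the reproducing kernel of $V^\perp$, and put $\eta_V=\sup_tq(t,t)$. From $Qu(t)=(Qu,Qk_t)_H$ and (3) one has

$$\|Qu\|_\infty^2\le\eta_V\|Qu\|_H^2,\qquad\|Qu\|_H^2=\langle\mu-f,Qu\rangle\le2\|Qu\|_\infty. \tag{10}$$

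The identity below is of the Pythagorean type known for information projections [11] and for Bregman distances in Galerkin methods [12]. Its use here rests on the cancellation of the dominant term $\|Qu\|_H^2$.

**THEOREM 1.** *For every closed subspace $V\subset H$ and every $\mu$,*

$$\|Pu-u_V\|_H^2+D(f,f_V)+D(f_V,f_{Pu})=D(f,f_{Pu}). \tag{11}$$

*Consequently,*

$$\|f-f_V\|_1\le\|Qu\|_\infty\le2\eta_V,\qquad\|u-u_V\|_H^2\le4\|Qu\|_\infty, \tag{12}$$

$$\|u-u_V\|_H\le(1+\eta_V/2)^{1/2}\inf_{v\in V}\|u-v\|_H. \tag{13}$$

*Moreover, there is a constant $C$, depending only on $C_H$, such that*

$$C^{-1}\|Qu\|_p\le\|u-u_V\|_p\le C\|Qu\|_p,\qquad1\le p\le\infty. \tag{14}$$

*Proof.* By (3) and (6),

$$j(v)-j(u)=\tfrac12\|v-u\|_H^2+D(f,f_v),\qquad v\in H.$$

For $v\in V$ the same holds with $u_V,f_V$ in place of $u,f$. Put $w=Pu-u_V$, so that $u-u_V=Qu+w$ is an orthogonal decomposition. Expanding the three differences in

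$$j(Pu)-j(u)=[j(Pu)-j(u_V)]+[j(u_V)-j(u)]$$

gives (11). Together with (7), this shows that $\|f-f_V\|_1\le\|Qu\|_\infty$ and

$$\|w\|_H^2\le\min\{\tfrac12\|Qu\|_\infty^2,\ 2\|Qu\|_\infty\}.$$

Now (12) and (13) follow from (10).

By (3), $w=PK(f_V-f)$. Thus (8) gives

$$\|w\|_H^2=\langle f_V-f,w\rangle\le\langle f_{Pu}-f,w\rangle.$$

It follows that $\|w\|_\infty\le C_H^2\min\{\|f_V-f\|_1,\|f_{Pu}-f\|_1\}$. By (4) and (9),

$$\|w\|_\infty\le C'\min\{\|u-u_V\|_1,\|Qu\|_1\},$$

where $C'$ depends only on $C_H$. Since $u-u_V=Qu+w$ and $\|\cdot\|_1\le\|\cdot\|_p\le\|\cdot\|_\infty$, we obtain (14) with $C=1+C'$. ∎

The constant in the linearized lemma [2, Corollary 2] is $1+2C_H^2$. The constant in (13) is smaller, and it tends to one as $\eta_V\to0$.

## 5. Approximation spaces, convergence rates, and complexity.

From now on $H$ is given by (5). For $l\in\mathbb N_0^d$ we write $|l|=l_1+\dots+l_d$. We often use that $\sum_{|l|\ge L}2^{-s|l|}\asymp2^{-sL}L^{d-1}$ for fixed $s>0$ and $L\ge1$.

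### 5.1. Full and sparse grids.

Let $S_m\subset H_0^1(0,1)$ consist of the piecewise linear functions on the uniform mesh of width $2^{-m}$, with $S_0=\{0\}$. The full grid space of [2] and the sparse grid space [13] are

$$V_L^{\rm full}=S_L\otimes\dots\otimes S_L,\qquad V_L^{\rm sp}=\sum_{|l|<L}S_{l_1+1}\otimes\dots\otimes S_{l_d+1}.$$

Their dimensions are $\asymp2^{dL}$ and $\asymp2^LL^{d-1}$. With $h=2^{-L}$, define

$$\varepsilon_p=\begin{cases}h^{1+1/p}&\text{for the full grid and }1\le p\le\infty,\\ h^{1+1/p}L^{(d-1)/p}&\text{for the sparse grid and }1\le p<\infty,\\ hL^{d-1}&\text{for the sparse grid and }p=\infty.\end{cases}$$

By (3), $Qu=\int q(\cdot,t)\,d(\mu-f)(t)$. So we have to estimate the finite element error of a Green's function, as in the theory of singular loads [14].

**LEMMA 1.** *For both spaces and $1\le p\le\infty$, one has $\sup_t\|q(\cdot,t)\|_p\lesssim\varepsilon_p/\lambda$.*

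*Proof.* We start in one dimension. Let $P_m$ be the $a$-orthogonal projection onto $S_m$. Put $g=\kappa(\cdot,t)$ and $r_m(\cdot,t)=g-P_mg$, and let $e$ be the error of nodal interpolation of $g$ in $S_m$. On each cell, $e$ has zero boundary values and $-e''=\delta_t-\beta^2g$. The Green's function of $-\partial^2$ on a cell is at most $2^{-m}/4$. Therefore

$$|e(x)|\lesssim b_m(x-t),\qquad b_m(s):=2^{-m}\mathbf 1_{\{|s|\le2^{-m}\}}+4^{-m}.$$

The function $w=P_me$ satisfies $\int e'w'=0$. Hence

$$\|w\|_\infty^2\le a(w,w)=a(e,w)=\beta^2\int ew\lesssim4^{-m}\|w\|_\infty.$$

As $r_m(\cdot,t)=e-w$, we conclude that $|r_m(x,t)|\lesssim b_m(x-t)$.

The complement $W_m=S_{m+1}\ominus S_m$ has the kernel $r_m-r_{m+1}$. The space $H$ is the orthogonal sum of the products $W_{l_1}\otimes\dots\otimes W_{l_d}$. Thus

$$\lambda|q(x,t)|\lesssim F(x):=\sum_lF_l(x),\qquad F_l(x)=\prod_ib_{l_i}(x_i-t_i),$$

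where the sum runs over $\max_il_i\ge L$ for the full grid and over $|l|\ge L$ for the sparse grid. Since $\|F_l\|_p\lesssim2^{-(1+1/p)|l|}$, the triangle inequality settles the full grid. It also settles the sparse grid for $p=1$ and $p=\infty$.

For the sparse grid let now $p\ge2$ be an integer. Given $l^1,\dots,l^p$, let $m$ be their componentwise maximum. In each coordinate we bound one finest factor in $L_1$ and the others in $L_\infty$. This gives

$$\int F_{l^1}\cdots F_{l^p}\lesssim2^{-|m|}2^{-|l^1|-\dots-|l^p|}\le2^{-|m|}h^p.$$

At most $(|m|-L+1)^d$ indices $l\le m$ satisfy $|l|\ge L$. Consequently,

$$\|F\|_p^p\lesssim h^p\sum_{|m|\ge L}2^{-|m|}(|m|-L+1)^{dp}\lesssim h^{p+1}L^{d-1}.$$

For finite $p$, $\log\varepsilon_p$ is an affine function of $1/p$. Hölder's inequality therefore covers the noninteger exponents. ∎

**THEOREM 2.** *Let $L\ge1$, and in (a) and (b) let $V$ be $V_L^{\rm full}$ or $V_L^{\rm sp}$.*

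(a) *For all $\mu$ and $\lambda$, one has $\|f-f_V\|_1+\|u-u_V\|_H^2\lesssim\varepsilon_\infty/\lambda$.*

(b) *For $1\le p\le\infty$,*

$$\sup_\mu\|u-u_V\|_p\asymp_\lambda\varepsilon_p,\qquad\sup_\mu\|u-u_V\|_H^2\asymp_\lambda\varepsilon_\infty.$$

(c) *The sparse grid lower bounds in $H$, $L_2$, and $L_\infty$ hold for every subspace $V\subset H$ with $\dim V\le\dim V_L^{\rm sp}$.*

*All lower bounds already hold for data sets consisting of one point.*

*Proof.* Minkowski's inequality and Lemma 1 give $\|Qu\|_p\lesssim\varepsilon_p/\lambda$. The upper bounds then follow from (12) and (14).

For (c) we use the classical averaging argument for widths; see [15]. The operator $K$ on $L_2(T)$ has the eigenvalues $\lambda^{-1}\prod_i(\pi^2m_i^2+\beta^2)^{-1}$, $m\in\mathbb N^d$. The number of $m$ with $\prod_im_i\le R$ is $\asymp R(\log R)^{d-1}$ for $R\ge2$. So the eigenvalues, in decreasing order, satisfy $\theta_i\asymp_\lambda i^{-2}(\log(i+1))^{2(d-1)}$. For $N=\dim V_L^{\rm sp}$ this means $\theta_N\asymp_\lambda\theta_{3N}\asymp_\lambda h^2$.

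Let $W$ be the sum of $V$ and the span of the first $N$ eigenfunctions, so that $\dim W\le2N$. The operator $\int k_t\otimes k_t\,dt$ has eigenvalues $\theta_i^2$ on $L_2$ and $\theta_i$ on $H$. Its trace on $W$ is at most the sum of its $2N$ largest eigenvalues. Hence

$$\int\operatorname{dist}_{L_2}(k_t,W)^2dt\ge N\theta_{3N}^2\gtrsim_\lambda\varepsilon_2^2,\qquad\int\operatorname{dist}_H(k_t,W)^2dt\ge N\theta_{3N}\gtrsim_\lambda\varepsilon_\infty. \tag{15}$$

For $\mu=\delta_t$ we have $u=k_t-Kf$. By (4), uniformly in $t$,

$$\operatorname{dist}_{L_2}(Kf,W)^2\lesssim_\lambda h^4,\qquad\operatorname{dist}_H(Kf,W)^2\lesssim_\lambda h^2. \tag{16}$$

These terms are of smaller order than those in (15). For $L\ge L_0(d,\beta,\lambda)$ we therefore have

$$\sup_t\operatorname{dist}_{L_2}(u,V)\gtrsim_\lambda\varepsilon_2,\qquad\sup_t\|Qu\|_H^2\gtrsim_\lambda\varepsilon_\infty. \tag{17}$$

Smaller $L$ are covered by the case $L_0$, because enlarging $V$ decreases distances. By (14) and (10), $\|u-u_V\|_\infty\gtrsim_\lambda\|Qu\|_H^2$. This proves (c).

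For the full grid take $W=(S_L+Y)\otimes H_0^1\otimes\dots\otimes H_0^1$, where $Y$ is spanned by $\sin(\pi mx)$, $1\le m\le2^L$. The distances from $k_t$ to $W$ factorize. So the case $d=1$ of (15) bounds the two integrals below by multiples of $h^3$ and $h$. The space $W$ contains all eigenfunctions with $m_1\le2^L$, so (16) holds too. We obtain (17) and the $L_\infty$ bound as before.

It remains to treat finite $p\ne2$ on either grid. Choose $t$ such that $e=u-u_V$ satisfies $\|e\|_2\gtrsim_\lambda\varepsilon_2$. Put $p'=4$ if $p<2$ and $p'=1$ if $p>2$. For a suitable $s\in(0,1)$,

$$\|e\|_2\le\|e\|_p^s\|e\|_{p'}^{1-s},\qquad\varepsilon_2=\varepsilon_p^s\varepsilon_{p'}^{1-s}.$$

The upper bound for $p'$ now gives the lower bound for $p$. ∎

### 5.2. An adaptive sparse grid method.

By Theorem 2(c), a better order in these norms requires a grid that depends on the data. By (3), this grid has to resolve the unknown density $f$ as well as $\mu$. We let a single convex problem select it.

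For a dyadic interval $I\subset[0,1]$, let $\phi_I$ vanish outside $I$ and put

$$\phi_I(x)=\frac{\sinh(\beta\operatorname{dist}(x,\partial I))}{\sinh(\beta|I|/2)},\qquad x\in I.$$

For $\beta=0$ this is read as the usual hat function. These functions form the Lévy–Ciesielski basis of the prior; see [16] for their use in kernel approximation.

We recall why they are an orthogonal basis. The function $\phi_I$ solves $\phi''=\beta^2\phi$ away from the midpoint and the endpoints of $I$. It is thus a combination of the kernel functions $\kappa(\cdot,x)$ at these three points. Every other $\phi_J$ with $|J|\le|I|$ vanishes there, so $a(\phi_I,\phi_J)=0$. By counting dimensions, the $\phi_I$ with $|I|>2^{-m}$ span the same space as the $\kappa(\cdot,i2^{-m})$. This gives completeness.

Let $\mathcal D_l$ be the set of dyadic boxes $R=I_1\times\dots\times I_d$ with $|I_i|=2^{-l_i}$. The products $\phi_R=\phi_{I_1}\otimes\dots\otimes\phi_{I_d}$ form an orthogonal basis of $H$, and

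$$\phi_R\ge0,\qquad\sum_{R\in\mathcal D_l}\phi_R\le1,\qquad\int\phi_R\asymp|R|,\qquad c_R:=\|\phi_R\|_H^{-2}\asymp|R|/\lambda. \tag{18}$$

We write $v=\sum_Rv_R\phi_R$ for functions and $\nu_R=\langle\nu,\phi_R\rangle$ for measures. Then $K\nu=\sum_Rc_R\nu_R\phi_R$.

For $L\ge1$ choose the thresholds

$$\tau_R=0\quad\text{if }|R|>2^{-L},\qquad\tau_R=(8^L|R|)^{-1/2}\quad\text{otherwise}.$$

They depend on neither $\mu$ nor $\lambda$. The *adaptive approximation* $u_L$ is the minimizer over $H$ of

$$j(v)+\sum_R\tau_R|v_R|. \tag{19}$$

This functional is proper, lower semicontinuous, and strongly convex, so $u_L$ is well defined. Varying one coefficient at a time gives

$$u_L=K_L(\mu-f_{u_L}),\qquad K_L(\nu):=\sum_Rc_R\operatorname{sign}(\nu_R)\,(|\nu_R|-\tau_R)_+\,\phi_R. \tag{20}$$

Level-dependent selection of coefficients is standard in the $N$-term approximation of a known function of mixed smoothness [17, 18]. Thresholding inside a solver is used in [19, 20, 21], and combined $\ell_1$ and quadratic penalties for exponential families in [22]. In (19) the $\ell_1$ term serves only to discretize. The essential point is that the argument of $K_L$ is a difference of probability measures, however concentrated the density may be.

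Put $\Delta_L=\lambda^{-1}4^{-L}L^{d-1}$.

**LEMMA 2.** *There are integers $N_L\ge2$ with $N_L\asymp2^LL^{d-1}$ such that the following holds for every difference $\nu$ of two probability measures. The function $K_L(\nu)$ has at most $N_L$ nonzero coefficients, all with $|R|>8^{-L}$, and*

$$\|K\nu-K_L(\nu)\|_\infty+\|K\nu-K_L(\nu)\|_H^2\lesssim\Delta_L.$$

*Proof.* By (18), $|\nu_R|\le1$ and $\sum_{R\in\mathcal D_l}|\nu_R|\le2$. Boxes with $|R|\le8^{-L}$ have $\tau_R\ge1$ and do not contribute. On a level with $|l|\ge L$, at most $2\cdot2^{(3L-|l|)/2}$ boxes satisfy $|\nu_R|>\tau_R$. The number of terms is therefore at most

$$\sum_{|l|<L}2^{|l|}+2\sum_{|l|\ge L}2^{(3L-|l|)/2}\lesssim2^LL^{d-1}.$$

The coefficients of $z=K\nu-K_L(\nu)$ have modulus $c_R\min\{|\nu_R|,\tau_R\}$. In particular, $\|z\|_H^2\le\sum_Rc_R\tau_R|\nu_R|$. By (18), both $\|z\|_\infty$ and $\frac12\|z\|_H^2$ are at most

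$$\sum_{|l|\ge L}\max_{R\in\mathcal D_l}c_R\tau_R\lesssim\lambda^{-1}2^{-3L/2}\sum_{|l|\ge L}2^{-|l|/2}\lesssim\Delta_L.\qquad∎$$

**THEOREM 3.** *For the product prior, every $\mu$, every $\lambda>0$, and every $L\ge1$, the function $u_L$ is a combination of at most $N=N_L$ of the $\phi_R$, and*

$$\|f-f_{u_L}\|_1\lesssim\Delta_L\asymp\frac{(\log N)^{3(d-1)}}{\lambda N^2}.$$

*Furthermore,*

$$\|u-u_L\|_\infty\lesssim(1+\lambda^{-1/2})\Delta_L,\qquad\|u-u_L\|_H\lesssim\Delta_L^{1/2}+\Delta_L.$$

*Proof.* Apply Lemma 2 to $\nu=\mu-f_{u_L}$. By (20), it bounds the number of terms of $u_L$ and the residual $z=K(\mu-f_{u_L})-u_L$. The residual of $u$ is zero. Proposition 1, with $\sigma$ equal to Lebesgue measure, gives the first two estimates. It also gives $\|u-u_L\|_H\le\|z\|_H+\frac12\|z\|_\infty$, which implies the third. ∎

### 5.3. Lower bounds.

We next show that the powers of $N$ and $\lambda$ in the $L_1$ bound cannot be improved, and that adaptivity is needed to attain them. Part (a) below uses the continuous nonlinear widths of [23]. Part (b) uses Roth's argument with empty boxes [24].

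**THEOREM 4.** (a) *Let $\Phi$ map the probability measures on $T$ into $\mathbb R^N$, continuously with respect to total variation. Let $\Psi:\mathbb R^N\to L_1(T)$ be arbitrary. Then*

$$\sup_\mu\|f-\Psi(\Phi(\mu))\|_1\gtrsim\min\{1,\lambda^{-1}N^{-2}\}.$$

(b) *For every data set of $n\le2^L$ points and every combination $v$ of at most $N_L$ of the $\phi_R$, one has $\|u-v\|_H^2\gtrsim_\lambda4^{-L}L^{d-1}$.*

(c) *There are $c,\lambda_0>0$, depending only on $d$ and $\beta$, with the following property. If $\lambda\le\lambda_0$ and $\dim V\le c\lambda^{-1}(\log(1/\lambda))^{-3}$, then $\|f-f_V\|_1\ge1/2$ for some one-point data set.*

*Proof.* (a) Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $\int\chi=0$ and $|\chi|\le1$. Let $m=2N+2$. For $\xi\in[-1,1]^m$ put

$$u_\xi(x)=\epsilon\sum_{i=1}^m\xi_i\,\chi(mx_1-i+1)\prod_{s=2}^d\sin(\pi x_s),\qquad\epsilon=c_0\min\{1,\lambda^{-1}m^{-2}\}.$$

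With $A=\prod_s(\beta^2-\partial_s^2)$ we have $\int u_\xi=\int Au_\xi=0$ and $K(\lambda Au_\xi)=u_\xi$. If $c_0=c_0(d,\beta)$ is small, then $|u_\xi|\le1/4$ and $|\lambda Au_\xi|\le1/2$. Since $f_{u_\xi}\ge e^{-1/2}>1/2$, the function $\mu_\xi=f_{u_\xi}+\lambda Au_\xi$ is a probability density. By (3), $u_\xi$ is the minimizer for the data $\mu_\xi$.

Identify the unit sphere of $\mathbb R^{N+1}$ with a set of polynomials $g$ of degree at most $N$. Let $\rho(g)$ be the $(N+1)$st largest of $|g(1)|,\dots,|g(m)|$. It is positive, because $g$ has at most $N$ zeros. Let $\xi_i(g)$ be $g(i)/\rho(g)$ truncated to $[-1,1]$. The map $g\mapsto\xi(g)$ is continuous and odd, and at least half of the $\xi_i(g)$ have modulus one.

By the Borsuk–Ulam theorem, $\Phi(\mu_\xi)=\Phi(\mu_{-\xi})$ for one such $\xi$. The logarithms of the two densities differ by $2u_\xi$ plus a constant, and $u_\xi$ has mean zero. Hence

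$$\|f_{u_\xi}-f_{u_{-\xi}}\|_1\ge e^{-1/2}\inf_{b\in\mathbb R}\|2u_\xi-b\|_1\ge e^{-1/2}\|u_\xi\|_1\gtrsim\epsilon.$$

The method returns the same function for both data, which proves (a).

(b) Choose $m=L+O(1)$ such that $2^m\ge4n$ and the number $B\asymp2^mm^{d-1}$ of dyadic boxes of volume $2^{-m}$ is at least $4N_L$. At most $B/4$ of these boxes have a data point in their interior, and at most $B/4$ occur in $v$. By (3), (4), and (18), each remaining box contributes $c_R\langle f,\phi_R\rangle^2\gtrsim_\lambda8^{-m}$ to $\|u-v\|_H^2$. Summation proves (b).

(c) Put $\Lambda=\log(1/\lambda)$ and $N=\dim V$. For an interval $I$, let $\operatorname{osc}_Iv$ be the supremum of $|v(s,y)-v(s',y)|$ over $s,s'\in I$ and $y\in[0,1]^{d-1}$. Such a difference is the integral of $\partial_1\cdots\partial_dv$ over a box. Thus

$$(\operatorname{osc}_Iv)^2\le|I|\int_{I\times[0,1]^{d-1}}(\partial_1\cdots\partial_dv)^2. \tag{21}$$

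Let $\mu=\delta_t$ and $v\in\{u,u_V\}$. By (21) in each coordinate, $v\ge v(t)-d\|v\|_H$ on a cube in $T$ of side $\lambda$ containing $t$. Hence $\gamma(v)\ge v(t)-d\|v\|_H-d\Lambda$. Since $j(v)\le j(0)=0$, it follows that $\|v\|_H^2\lesssim\Lambda$ for all $t$.

Divide $[0,1]$ into $m=\lfloor c_1/(\lambda\Lambda)\rfloor$ equal intervals, with $c_1$ chosen below and $\lambda_0$ so small that $m\ge1$. Let $e_1,\dots,e_N$ be an orthonormal basis of $V$. Summing (21) over the intervals and the basis, we find an interval $I$ with $\sum_i(\operatorname{osc}_Ie_i)^2\le N/(\lambda m^2)$. Let $I'$ be concentric with $I$ and a quarter as long. Let $t$ be the center of the slab $Z=I'\times[0,1]^{d-1}$.

The multilinear hat function $\chi$ on $Z$ has $\chi(t)=1$ and $\|\chi\|_H^2\lesssim\lambda m$. By (3),

$$1-\langle f,\chi\rangle=(u,\chi)_H\lesssim(\Lambda\lambda m)^{1/2}\le c_1^{1/2}.$$

We fix $c_1$ so small that this implies $\int_Zf\ge3/4$. On the other hand, the Cauchy–Schwarz inequality gives

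$$(\operatorname{osc}_Iu_V)^2\le\|u_V\|_H^2\,\frac N{\lambda m^2}\lesssim N\lambda\Lambda^3\le c.$$

For small $c$, therefore, $f_V$ varies by at most a factor two along each segment $I\times\{y\}$. As $|I'|=|I|/4$, we get $\int_Zf_V\le1/2$. Hence $\|f-f_V\|_1\ge2(3/4-1/2)=1/2$. ∎

The adaptive method belongs to the class in (a), with $2N_L$ parameters. Indeed, strong convexity shows that $u_L$, like $u$, is a 1-Lipschitz function of $K\mu\in H$. A Vandermonde matrix with $2N_L$ rows is injective on coefficient vectors with at most $N_L$ nonzero entries, and so provides $\Phi$. If $\Psi\circ\Phi$ is weakly continuous, the supremum in (a) may be restricted to empirical measures, since these are weakly dense.

Now fix a sufficiently small $L_1$ tolerance and let $\lambda\to0$. Up to logarithms, Theorems 2–4 show that $\lambda^{-1}$ unknowns are necessary and sufficient for the Galerkin method on a fixed space. For general continuous methods, $\lambda^{-1/2}$ are necessary and sufficient.

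### 5.4. A fully discrete algorithm.

Integrating $e^v$ cell by cell would bring back the cost of a full grid. We use a tent-transformed lattice rule [25] instead. Its weights are positive, so the problem stays convex.

Let $\Pi(m)=\prod_i\max\{1,|m_i|\}$ for $m\in\mathbb Z^d$. For a prime $M$, the component-by-component construction yields $y\in\mathbb Z^d$ such that

$$\mathcal E:=\sum_{\substack{m\ne0\\ m\cdot y\equiv0\ (\mathrm{mod}\ M)}}\Pi(m)^{-2}\le\Big(\frac{2(1+2\zeta(2s))^d}M\Big)^{1/s}\qquad\text{for all }\tfrac12<s\le1,$$

where $\zeta$ is Riemann's zeta function [26]. The construction takes $O(dM\log M)$ operations [27]. Choose a prime $M$ with $2^LL^d<M\le2^{L+1}L^d$. Taking $1/s=2-1/\log M$ gives

$$\mathcal E\lesssim M^{-2}(\log M)^{2d}\lesssim4^{-L}.$$

Let $\psi(x)=(1-|2x_i-1|)_{i=1}^d$. Let $\sigma$ give weight $1/M$ to each of the points $\psi(iy/M\bmod1)$, $0\le i<M$. Starting from $g^0=\sigma$, we iterate

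$$v^i=K_L(\mu-g^i),\qquad g^{i+1}=(1-\omega)g^i+\omega f^\sigma_{v^i},\qquad\omega=\frac\lambda{1+\lambda}. \tag{22}$$

This is a generalized conditional gradient method [28] for the dual problem. Each $g^i$ is a probability measure, so every iterate $v^i$ has at most $N_L$ terms by Lemma 2.

**THEOREM 5.** *Let $v=v^i$ with $i=\lceil L\log16/\log(1+\lambda)\rceil$. For every data set of $n$ points,*

$$\big\|\log f-\big(v-\log\langle\sigma,e^v\rangle\big)\big\|_\infty\lesssim_\lambda4^{-L}L^{d-1}.$$

*The computation takes $\lesssim_\lambda nL^{d+1}+2^LL^{2d+2}$ operations, with elementary functions counted at unit cost.*

*Proof.* We first bound the quadrature error. For continuous $w$ put

$$\hat w(m)=\int_Tw(x)\prod_s\cos(\pi m_sx_s)\,dx,\qquad\|w\|_E=\sup_m\Pi(m)^2|\hat w(m)|.$$

The $\hat w(m)$ are the Fourier coefficients of $w\circ\psi$. Applying the lattice rule to the Fourier series gives $|\langle\sigma,w\rangle-\int w|\le\mathcal E\|w\|_E$. The convolution inequality $\sum_{m'}\Pi(m')^{-2}\Pi(m-m')^{-2}\lesssim\Pi(m)^{-2}$ gives $\|w_1w_2\|_E\lesssim\|w_1\|_E\|w_2\|_E$.

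The derivative of $\kappa(\cdot,t)$ is bounded and of bounded variation, uniformly in $t$. Two integrations by parts therefore show that $\|k_t\|_E\lesssim1/\lambda$, and (3) gives $\|u\|_E\lesssim1/\lambda$. By the exponential series, $\|e^u\|_E+\|k_xe^u\|_E\lesssim_\lambda1$ for all $x$. The residual of $u$ with respect to $\sigma$ is $K(f-f_u^\sigma)$. Using (4), we find

$$|K(f-f_u^\sigma)(x)|=\Big|\frac{\int k_xe^u}{\int e^u}-\frac{\langle\sigma,k_xe^u\rangle}{\langle\sigma,e^u\rangle}\Big|\lesssim_\lambda4^{-L}.$$

Let $v^*$ minimize (19) with $\sigma$ in place of Lebesgue measure, and put $g^*=f^\sigma_{v^*}$. As in (20), $v^*=K_L(\mu-g^*)$. Lemma 2 and Proposition 1 give

$$\|u-v^*\|_\infty\lesssim_\lambda4^{-L}L^{d-1}. \tag{23}$$

Next we bound the iteration error. For probability measures $g$ on the quadrature nodes, put

$$G(g)=\tfrac12\|K_L(\mu-g)\|_H^2+D(g,\sigma),\qquad g'=f^\sigma_{K_L(\mu-g)}.$$

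The function $x\mapsto\frac12(|x|-\tau)_+^2$ is convex and has a 1-Lipschitz derivative. Hence $\nu\mapsto\frac12\|K_L(\nu)\|_H^2$ has the gradient $K_L(\nu)$, and its Taylor remainder for an increment $\nu'$ lies in $[0,\frac12\|K\nu'\|_H^2]$. For any other such measure $\tilde g$, it follows that

$$G(\tilde g)-G(g)=D(\tilde g,g')-D(g,g')+r,\qquad0\le r\le\frac{\|\tilde g-g\|_1^2}{2\lambda}. \tag{24}$$

Since $(g^*)'=g^*$, inserting $g^*$ for either measure yields

$$D(g,g^*)\le G(g)-G(g^*)\le D(g,g'). \tag{25}$$

Now take $\tilde g=(1-\omega)g+\omega g'$. By Pinsker's inequality,

$$(1-\omega)D(g,g')-D(\tilde g,g')=(1-\omega)D(g,\tilde g)+\omega D(g',\tilde g)\ge\tfrac12\omega(1-\omega)\|g-g'\|_1^2.$$

The last quantity is at least $r$, because $\omega/\lambda=1-\omega$. So (24) gives $G(\tilde g)\le G(g)-\omega D(g,g')$. By (25), each step of (22) multiplies $G(g)-G(g^*)$ by at most $1-\omega=(1+\lambda)^{-1}$.

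Initially this difference is at most $G(\sigma)\le2/\lambda$. Soft thresholding is nonexpansive, so (25) and Pinsker's inequality give

$$\|v^i-v^*\|_H\le\|K(g^i-g^*)\|_H\le2\lambda^{-1}(1+\lambda)^{-i/2}\le2\lambda^{-1}4^{-L}.$$

The error in the theorem is at most $2\|u-v\|_\infty+|\gamma(u)-\log\langle\sigma,e^u\rangle|$. The asserted bound thus follows from (23) and the quadrature estimate.

Finally we count operations. Only the $O(L^d)$ levels with $|l|<3L$ occur. On each level, at most one $\phi_R$ is nonzero at a given point. We store coefficients in a tree with access cost $O(L)$. The nonzero moments $\mu_R$ are then computed once in $O(nL^{d+1})$ operations. Coefficients of boxes without quadrature nodes never change. Each step therefore costs $O(ML^{d+1})$, and there are $\lesssim_\lambda L$ steps. ∎

For fixed $d$ and $\lambda$, uniform accuracy $\epsilon$ thus costs $O(n+\epsilon^{-1/2})$ operations, up to powers of $\log(1/\epsilon)$. By Theorem 2(b), the full grid method needs of the order of $\epsilon^{-d}$ unknowns to approximate $u$ to this accuracy in the worst case.

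## 6. Examples.

We report no new computations, but the full grid rates can be compared with published ones. Theorem 2 gives the reduction factors $4$ in $L_1$ and $2^{3/2}\approx2.83$ in $L_2$ per halving of $h$. The bounds of [2] give about $2.83$ in both norms. In [2, Table 2], with 16 data points, the error indicators fall from level 7 to level 12 by mean factors of $4.02$ in $L_1$ and $2.89$ in $L_2$.

For large samples, $L_2$ factors close to $4$ are observed in [2]. This is consistent with the following bound.

**PROPOSITION 2.** *Let $t_1,\dots,t_n$ be independent with density $f_0\in L_2(T)$, and let $V$ be $V_L^{\rm full}$ or $V_L^{\rm sp}$. Then*

$$\big(\mathbb E\|u-u_V\|_2^2\big)^{1/2}\lesssim_\lambda\|f_0\|_2\,\varepsilon_1+n^{-1/2}\varepsilon_2.$$

*Proof.* By (14), it suffices to bound $Qu=QK(\mu-f_0)+QK(f_0-f)$. The first term is an average of independent centered functions. Its mean square norm is at most $n^{-1}\sup_t\|q(\cdot,t)\|_2^2$. As $q$ is symmetric, Schur's test bounds the norm of the second term by $\|f_0-f\|_2\sup_t\|q(\cdot,t)\|_1$. Now use Lemma 1, (4), and $\|f_0\|_2\ge1$. ∎

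On full grids the bound has the form $h^2+n^{-1/2}h^{3/2}$. For fixed $\lambda$, it is of second order until $h$ reaches about $1/n$.

## 7. Concluding remarks.

We have reduced the nonlinear Galerkin error of the MAP density estimator to a linear projection error, for any continuous kernel. For the product prior and fixed $\lambda$, this gave the exact orders of the method of [2] and of its sparse grid version. A thresholded functional then gave the order $N^{-2}$, up to logarithms, in every dimension. Its $L_1$ bound for the density holds for all data and grows only like $1/\lambda$.

Several limitations remain. All constants depend on $d$. Those marked $\lesssim_\lambda$, including the quadrature constant in Theorem 5, may grow exponentially in $1/\lambda$. The sharp dependence on $\lambda$ is therefore proved for the number of unknowns and not for the number of operations. For $d\ge2$, the factor $(\log N)^{3(d-1)}$ separates Theorem 3 from Theorem 4(a), although Theorem 4(b) shows that the logarithm is sharp in the energy norm for the basis used. Finally, all errors here are measured against the exact MAP estimator, and its statistical error has to be added.
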